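# Finite-state asynchronous protocols that converge on all bounded-degree networks converge quickly and tolerate churn

Claude

*Autonomous unpublished manuscript*

## Abstract

In an always-on asynchronous iteration, participants and links change during the computation, and messages may be lost, reordered and duplicated. The existing theory gives conditions under which such an iteration reaches a fixed point if the changes pause for long enough. We show that for deterministic finite-state protocols on bounded-degree networks this guarantee implies much stronger ones.

Suppose that on every finite network, from arbitrary states and arbitrary messages in flight, a protocol eventually reaches a fixed point determined by the network. We prove that the number of incorrect nodes then decays geometrically, at a rate independent of the network. A network of $n$ nodes converges in $O(\log n)$ pseudocycles, and some protocols need this long. In a converged network, $m$ arbitrarily faulty nodes affect only $O(m)$ nodes. If $d$ nodes are disturbed in every round for ever, then after a transient only $O(d)$ nodes are incorrect at any time.

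The proof uses a local flow condition. When node types are in unlimited supply, this condition is necessary and sufficient for convergence and can be decided by linear programming. Finally, such a protocol that always comes to rest, but may have several fixed points, does so in polynomially many rounds, and the exponent can be arbitrarily large.

## 1. Introduction

Let $F=(F_1,\dots,F_n)$ be a function from a product $S_1\times\dots\times S_n$ to itself. In an asynchronous iteration, node $i$ repeatedly applies $F_i$ to possibly outdated values received from the other nodes, with the aim of reaching a fixed point of $F$. Bertsekas [1] and Üresin & Dubois [2] showed that this succeeds when $F$ contracts a sequence of boxes. Daggitt & Griffin [3] extended the theory to *dynamic* iterations, in which time is divided into epochs, each with its own function and participants. They prove that an iteration satisfying their box conditions converges in every sufficiently long epoch.

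Three difficulties remain for the designer of an always-on protocol. Firstly, the conditions must be established separately for each configuration, and a growing network has infinitely many possible configurations. Secondly, "sufficiently long" may depend on the configuration in an uncontrolled way. Thirdly, nothing is guaranteed when epochs are short. Since a change anywhere ends the epoch everywhere, short epochs are the normal state of a large system.

This paper resolves all three for deterministic protocols with finitely many local states and a bounded number of links per node. Call such a protocol *convergent* if on every finite network it eventually reaches a unique fixed point, whatever earlier epochs have left behind. No rate is assumed. Our results are as follows.

- When node types are in unlimited supply, a protocol is convergent if and only if one finite system of linear inequalities is solvable (Theorem 1).
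- Every convergent protocol tracks its moving fixed point. The number of incorrect nodes is bounded by a geometrically discounted count of the initial errors and the later disturbances (Theorem 2). Logarithmic convergence time, fault containment and tolerance of perpetual churn all follow.
- Every convergent protocol has a horizon: the final state of a node depends only on the network within a constant distance of it (Theorem 3).
- For convergent protocols whose nodes have no reliable private memory, which is the model of [3], the worst-case convergence time is either bounded or $\Theta(\log n)$, and both occur (Theorem 4).
- If the protocol always comes to rest but the fixed point need not be unique, the time is polynomial, and no single exponent covers all protocols (Theorem 5).

The class includes hop-limited distance-vector routing to a fixed destination with arbitrary finite policies, and networks of finite automata in general. It excludes path-vector protocols, whose states grow with the network. Theorem 3 shows that the hop limit in the first example is unavoidable.

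Section 2 recalls the dynamic model and discusses earlier work. Section 3 defines protocols and their correctness. Section 4 contains the proofs, and Section 5 concludes.

## 2. Dynamic asynchronous iterations

### 2.1 Model

We follow [3]. Time is indexed by $\mathbb N$ and $V$ is a finite set of nodes. A schedule specifies the set $\alpha(t)\subseteq V$ of nodes activated at time $t$. It also specifies the time $\beta(t,i,j)$ at which $j$ held the value that $i$ reads from it at time $t$. The only constraint is that $\beta(t,i,j)<t$ for $t\ge1$, so values may be skipped, read out of order or read repeatedly.

Each epoch $e$ has a set of participants $p$ and a function $F^{ep}$. The state of node $i$ at time $t$ is written $\delta^t_i$. A non-participant has state $\bot$, a node that joins takes its initial state, and an activated participant applies $F^{ep}_i$ to the values that it reads. These values may date from earlier epochs.

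### 2.2 Correctness

An interval $[t_1,t_2]$ within one epoch is a *pseudocycle* if for every participant $i$ there is a $t\in[t_1,t_2]$ with two properties: $\beta(t',i,j)\ge t_1$ for all $j$ and all $t'\ge t$, and $i$ is activated in $[t,t_2]$.

An iteration is convergent in the sense of [3] if each configuration $(e,p)$ under consideration has a fixed point $x^*_{ep}$ and a number $k^*_{ep}$ such that, after $k^*_{ep}$ disjoint pseudocycles, the state equals $x^*_{ep}$ until the epoch ends.

### 2.3 Results

The main theorem of [3] derives convergence from a sequence of contracting boxes for each configuration, and $k^*_{ep}$ is the length of that sequence. For routing, algebraic conditions are known that give convergence on all topologies at once [4, 5]. They depend on the particular form of the Bellman–Ford update.

In the literature on self-stabilisation, speed and fault containment are normally obtained by designing or transforming a protocol [6, 7]. Gap theorems such as those for local mending [8] classify problems rather than protocols. Our bounds apply to every correct protocol in the class, without modification.

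It matters that convergence is required under the unreliable schedules of Section 2.1. For synchronous cellular automata it is undecidable whether all configurations on all rings reach the same fixed point [9]. With interleaved updates and fresh reads, livelock-freedom on all rings is also undecidable [10].

Two of our tools are borrowed. Balance equations for realising local patterns in finite graphs appear in work on symbolic dynamics over free groups [11, 12], and the dual obstructions are related to the unbalanced tile sets of Block & Weinberger [13]. The bisection in Lemma 4 is an energy argument of the kind used for regularity lemmas. To our knowledge their application to asynchronous iterations, and the resulting theorems, are new.

## 3. Finite-state protocols

### 3.1 Model

**Definition 1 (Protocol).** A protocol consists of:

- a finite set $Q$ of $q\ge2$ states, containing $\bot$;
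- a number $\Delta\ge1$ of ports;
- a finite set $\Lambda$ of node types, with a rule $f_\lambda:Q\times Q^{\Delta+1}\to Q$ and a supply $s_\lambda\in\mathbb N\cup\{\infty\}$ for each type $\lambda$;
- a symmetric compatibility relation $\sim$ on $\Lambda\times\{1,\dots,\Delta\}$.

Types encode local inputs and policies. Compatibility can express agreement between the two ends of a link, and it may be taken to be the full relation. Supplies allow, for example, a unique destination. They also allow each potential participant to have its own rule, chosen by its identifier: there are only finitely many rules, and $s_\lambda$ counts the participants that use rule $\lambda$.

To represent non-participants, we assume an *idle* type with unlimited supply, no compatible ports and the constant rule $\bot$.

**Definition 2 (Network).** A network $G$ is a finite simple graph in which each node $i$ has a type $\lambda_i$, with at most $s_\lambda$ nodes of type $\lambda$. Each link $\{i,j\}$ occupies a port $a$ of $i$ and a port $b$ of $j$ such that $(\lambda_i,a)\sim(\lambda_j,b)$. No port is used twice, and ports may be left unused.

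Write $i[a]$ for the neighbour of $i$ at port $a$, and put $i[0]=i$. An unused port leads to a fictitious node whose state is always $\bot$. The update of node $i$ in $G$ is

$$
\delta^t_i=\begin{cases}\delta^{t-1}_i&\text{if } i\notin\alpha(t),\\ f_{\lambda_i}(\delta^{t-1}_i;\,m_0,\dots,m_\Delta)&\text{otherwise,}\end{cases}
\qquad\text{where } m_a=\delta^{\beta(t,i,i[a])}_{i[a]}. \tag{1}
$$

A protocol is *memoryless* if its rules ignore their first argument. Equation (1) is then exactly the update of [3], where even a node's own value $m_0$ may be stale. Rules that ignore $m_0$ instead describe nodes that remember their own state reliably. Only Theorem 4 assumes that the protocol is memoryless.

### 3.2 Correctness

A *run* of $G$ is a schedule and a sequence of states satisfying (1) at all times after some $t_0$. The states up to $t_0$ are arbitrary and are called the *history*. A run is *fair* if every node is activated infinitely often and $\beta(t,i,j)\to\infty$ for all $i,j$. The *synchronous* schedule has $\alpha(t)=V$ and $\beta(t,i,j)=t-1$.

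**Definition 3 (Convergent and silent protocols).** A protocol is *convergent* if every network $G$ has a state $x^G$ such that every fair run of $G$ is eventually constant and equal to $x^G$. It is *silent* if every fair run of every network is eventually constant.

The arbitrary history stands for earlier epochs about which nothing is assumed. Unlike the definition in Section 2.2, this one asks for no bound $k^*_{ep}$.

We also need to describe a system that never stops changing.

**Definition 4 (Execution).** An execution consists of a schedule, a sequence of networks $G^t$ on a common finite set $V$, and a sequence of states $\delta^t\in Q^V$. Node $i$ is *disturbed* at time $t\ge1$ if either of the following holds:

- its type or one of its neighbours $i[a]$ differs between $G^{t-1}$ and $G^t$;
- equation (1) for $G^t$ fails for $i$ at time $t$.

A disturbed node may take any state, so disturbances include reboots and Byzantine behaviour as well as changes of topology and policy.

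A pseudocycle must lie within one epoch, so under continual change there may be none. We therefore measure time in rounds.

**Definition 5 (Rounds).** Times $\tau_0<\tau_1<\cdots$ divide an execution into rounds, round $r$ being $(\tau_{r-1},\tau_r]$, if for all $r\ge1$:

- **(R1)** every node is activated in round $r$;
- **(R2)** $\beta(t,i,j)\ge\tau_{r-1}$ for all $i,j$ and all $t>\tau_r$.

Within an epoch, the end points of successive disjoint pseudocycles satisfy these conditions. Here the schedule of the idle nodes may be adjusted freely, since it has no effect. Conversely, two consecutive rounds within an epoch form a pseudocycle. The two measures therefore agree up to a constant factor. An execution with only finitely many rounds can be cut off at any later time and continued synchronously, so we always assume that there are infinitely many.

A node that joins or leaves disturbs at most $\Delta+1$ nodes. In [3] the former neighbours of a departed node may still act on its old messages. By (R2) this can disturb them only in the round of the departure and the next.

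An execution is *undisturbed* if no node is disturbed after $\tau_0$. Let $T(n)$ be the least $r$ such that every undisturbed execution on at most $n$ nodes is constant from time $\tau_r$ onwards.

## 4. Results

We begin by describing the possible long-term behaviours of a network without reference to schedules. A *box* is a product $R=\prod_i R_i$ of non-empty subsets of $Q$. The fictitious node is assigned the set $\{\bot\}$.

**Definition 6 (Defects).** For a box $R$ in a network $G$, let $\Gamma_i(R)$ be the directed graph on $R_i$ that has an arc $s\to s'$ whenever $s'=f_{\lambda_i}(s;m_0,\dots,m_\Delta)$ for some values $m_a\in R_{i[a]}$. Node $i$ is *recurrent* in $R$ if $\Gamma_i(R)$ has a closed walk of positive length through all its vertices. Otherwise $i$ is a *defect*. The number of defects is $\operatorname{def}(R)$.

A recurrent node can keep producing all of its values for as long as its neighbours keep producing theirs. In particular, the box $\{x\}$ has no defects exactly when $x$ is a fixed point.

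**Lemma 1.** *A box $R$ has no defects if and only if there is a fair run in which, for every $i$, the set of values that node $i$ takes infinitely often is $R_i$.*

*Proof.* Consider such a run. From some time on every state lies in $R$, and by fairness from some later time on every value read lies in $R$. The activations of $i$ then trace an infinite walk in $\Gamma_i(R)$ that visits every vertex infinitely often. Hence $i$ is recurrent.

Conversely, suppose that $R$ has no defects, and fix a covering closed walk for each node. Choose a history in which each node $i$ takes every value in $R_i$ and finishes at the start of its walk. Call this phase 0. In phase $k\ge1$, let each node traverse its walk once, reading the inputs for each arc from phase $k-1$.

These inputs are available because each node $j$ takes every value in $R_j$ in every phase. They can be chosen independently because different ports lead to different nodes. The remaining values of $\beta$ in phase $k$ are set to the last time of phase $k-1$. The resulting run is fair and has the required limit sets. ∎

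The history in this proof is of the kind that the dynamic model creates. Suppose that supplies are unlimited and the rules ignore $m_0$. Node $i$ can then be driven along each arc of its walk by attaching, for one epoch, new participants whose initial states are the required inputs.

Given two boxes $R$ and $R'$, call node $i$ *split* if $|R_i\cup R'_i|>1$, and let $\operatorname{split}(R,R')$ be the number of split nodes. Every network has a fair run. Lemma 1 therefore shows that a protocol is convergent if and only if, in every network,

$$
\operatorname{def}(R)=\operatorname{def}(R')=0\ \Longrightarrow\ \operatorname{split}(R,R')=0. \tag{2}
$$

Similarly, it is silent if and only if every box without defects is a single point.

### 4.1 Convergent implies the flow condition

We now strengthen (2) to a linear inequality. A *label* is a pair of non-empty subsets of $Q$, and it is split if their union has more than one element. Two boxes give node $i$ the label $(R_i,R'_i)$. An *end* is a triple $(\lambda,a,y)$ consisting of a type, a port and a label.

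A *star* consists of a type $\lambda$, a label $y$, a set of used ports and, for each used port $a$, an end $(\lambda',b,y')$ with $(\lambda,a)\sim(\lambda',b)$. The ordered pairs $\big((\lambda,a,y),(\lambda',b,y')\big)$ are the *links* of the star. There are finitely many stars.

In a network with two boxes every node is the centre of a star. That star determines whether the node is recurrent in both boxes, and if so we call the star *sound*.

**Definition 7 (Flow).** A flow is a rational-valued function $\varphi$ on ordered pairs of ends such that:

- **(F1)** $\varphi(u,v)=-\varphi(v,u)$ for all ends $u,v$;
- **(F2)** for every sound star that involves only types of unlimited supply, the sum of $\varphi$ over its links is at least $1$ if its label is split, and at least $0$ otherwise.

**Theorem 1.** *A protocol is convergent if and only if there is an integer $K\ge1$ such that, for all networks and all boxes $R,R'$,*

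$$
\operatorname{split}(R,R')\le K\big(\operatorname{def}(R)+\operatorname{def}(R')\big). \tag{3}
$$

*Every convergent protocol has a flow. If all supplies are unlimited, then every protocol with a flow is convergent, and convergence is decidable in time exponential in the size of the rule tables.*

*Proof.* Inequality (3) implies (2), and hence convergence. The rest of the proof has three steps.

*Step 1: a convergent protocol has a flow.* Condition (F2) is a finite system of linear inequalities on the space of antisymmetric functions. Suppose that it has no solution. By Farkas' lemma there are rational weights $z_\sigma\ge0$ on the stars in (F2), positive on some split star, such that

$$
\sum_\sigma z_\sigma\sum_{(u,v)\text{ a link of }\sigma}\varphi(u,v)=0
$$

for every antisymmetric $\varphi$. Scale the weights to be integers. Let $N(u,v)$ be the total weight of the stars that have $(u,v)$ as a link. The equation says that $N(u,v)=N(v,u)$ for all $u,v$.

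Take $z_\sigma$ left copies and $z_\sigma$ right copies of each star $\sigma$. For each $(u,v)$, match the left occurrences of the link $(u,v)$ bijectively with the right occurrences of $(v,u)$. This gives a bipartite multigraph, whose edges we number $1,\dots,m$.

To remove parallel edges, replace each vertex by $m+1$ copies indexed by $\mathbb Z_{m+1}$. For each $g$, let edge $k$ join copy $g$ of its left vertex to copy $g+k$ of its right vertex, using the same ports. The resulting graph is simple, its links are compatible and its types have unlimited supply, so it is a network. Every node has the star from which it was copied. The labels therefore define two boxes with no defects and at least one split node, contradicting (2).

*Step 2: a flow bounds the number of split nodes.* Let $M=\max|\varphi|$ and let $s$ be the sum of the finite supplies. Consider a network with boxes $R,R'$. Call a node *exceptional* if it is a defect of either box, or if it or one of its neighbours has a type of finite supply. The number $e$ of exceptional nodes is at most $\operatorname{def}(R)+\operatorname{def}(R')+(\Delta+1)s$.

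Sum $\varphi$ over the links of the stars of all nodes. By (F1) the total is zero. Each exceptional node contributes at least $-\Delta M$. By (F2) every other node contributes at least $1$ if it is split and at least $0$ otherwise. Hence at most $\Delta Me$ non-exceptional nodes are split, and

$$
\operatorname{split}(R,R')\le(1+\Delta M)\big(\operatorname{def}(R)+\operatorname{def}(R')+(\Delta+1)s\big). \tag{4}
$$

*Step 3: conclusion.* Suppose that the protocol is convergent. If $R$ and $R'$ have no defects, then (3) follows from (2). Otherwise it follows from (4), for any $K\ge(1+\Delta M)(1+(\Delta+1)s)$.

If all supplies are unlimited then $s=0$, so the existence of a flow already gives (3). There are at most $|\Lambda|4^q(1+|\Lambda|\Delta4^q)^\Delta$ stars, so the existence of a flow is a linear program of exponential size. ∎

**Example 1.** Let $Q=\{\bot,1\}$. There is one non-idle type, in unlimited supply, with one *up* port and two *down* ports. Every link joins an up port to a down port. The rule returns $1$ exactly when both down ports deliver $1$.

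For a down end $u$ and an up end $v$, set $\varphi(u,v)=1$ and $\varphi(v,u)=-1$ if $1$ occurs in the label of $v$. Set all other values to $0$. If $1$ occurs in the label of a sound star, then it occurs in the labels at both down ports, so the sum over the star's links is at least $2-1$. Every other sound star is unsplit and has a non-negative sum. Hence $\varphi$ is a flow and the protocol is convergent.

On the infinite binary tree this rule has more than one fixed point. Its convergence thus depends on networks being finite, and the flow captures this dependence.

### 4.2 Convergent implies tracking

Fix a convergent protocol and a constant $K$ satisfying (3). Taking $R'=\{x^G\}$ gives

$$
\big|\{i: R_i\ne\{x^G_i\}\}\big|\le K\operatorname{def}(R) \tag{5}
$$

for every box $R$ in every network $G$.

Fix also an execution and its rounds. The *block* $\langle a,b\rangle$ is the time interval $[\tau_a,\tau_b]$, and it has $b-a$ rounds. For a block $I$ and a network $G$ on $V$, define

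$$
R_i(I)=\{\delta^t_i:t\in I\},\qquad W_G(I)=\big|\{i:R_i(I)\ne\{x^G_i\}\}\big|,\qquad E(I)=\sum_i\big(|R_i(I)|-1\big).
$$

Thus $W_G(I)$ counts the nodes that are wrong for $G$ at some time in $I$. Both $W_G$ and $E$ are monotone under inclusion of blocks, and $E(I)\le qW_G(I)$. A node *follows $G$* in $\langle a,b\rangle$ if it obeys (1) for the network $G$ at all times in $(\tau_a,\tau_b]$.

The argument has three parts. The containment lemmas show that errors never multiply by more than a constant. This is not automatic, because information can travel arbitrarily far within one round. The progress lemmas show that a constant number of rounds halves the number of errors. The final part adds up the effects of the disturbances.

#### 4.2.1 Containment lemmas

**Lemma 2.** *Let $G$ and $G'$ be networks on $V$ in which all but $d$ nodes have the same type and the same neighbour at each port. Then $x^G$ and $x^{G'}$ differ at no more than $Kd$ nodes.*

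*Proof.* The box $\{x^{G'}\}$ has at most $d$ defects in $G$. Apply (5). ∎

**Lemma 3.** *Let $1\le a\le b$. If all but $d$ nodes follow $G$ in $\langle a,b\rangle$, then*

$$
W_G\langle a-1,b\rangle\le K\big(W_G\langle a-1,a\rangle+d\big).
$$

*Proof.* Discard the execution after $\tau_b$, and continue it synchronously with every node following $G$. This is a fair run of $G$ whose history ends at $\tau_b$. Its state is therefore $x^G$ at some time $t^*>\tau_b$. Let $R$ be the box of all values taken during $[\tau_{a-1},t^*]$.

Consider a node $i$ that follows $G$ in $\langle a,b\rangle$ and has state $x^G_i$ throughout $\langle a-1,a\rangle$. By (R2) and the choice of continuation, all the values it reads during $(\tau_a,t^*]$ lie in $R$. Its activations in that period therefore form a walk in $\Gamma_i(R)$. The walk has positive length, starts and ends at $x^G_i$, and visits all of $R_i$. Hence $i$ is recurrent.

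It follows that $\operatorname{def}(R)\le W_G\langle a-1,a\rangle+d$. Since $R$ contains $R\langle a-1,b\rangle$, the claim follows from (5). ∎

#### 4.2.2 Progress lemmas

The next lemma holds for every protocol, convergent or not.

**Lemma 4.** *Let $h\ge1$, and let $I_0$ be a block of $2^{h+1}-1$ rounds in which all but $d$ nodes follow $G$. Then there are blocks $I_0\supseteq I_1\supseteq\dots\supseteq I_h$ such that $I_k$ has $2^{h+1-k}-1$ rounds and, counting defects in $G$,*

$$
\operatorname{def}(R(I_k))\le d+2\big(E(I_k)-E(I_{k+1})\big)\qquad\text{for }0\le k<h.
$$

*Proof.* Suppose that $I=I_k=\langle a,c\rangle$ has been chosen, with $k<h$. Remove its first round and divide the rest into two blocks $I'=\langle a+1,b\rangle$ and $I''=\langle b,c\rangle$ of $2^{h-k}-1\ge1$ rounds each.

Let $i$ be a node that follows $G$ and satisfies $R_i(I')=R_i(I'')=R_i(I)$. By (R2), everything that it reads during $(\tau_{a+1},\tau_c]$ lies in $R(I)$, so its activations in that period form a walk in $\Gamma_i(R(I))$. For any $s,s'\in R_i(I)$, the walk is at $s$ at some time in $I'$ and at $s'$ at some time in $I''$. The graph is therefore strongly connected. By (R1) it has at least one arc, so $i$ is recurrent.

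At most $E(I)-E(I')$ nodes have $R_i(I')\ne R_i(I)$, and likewise for $I''$. Hence

$$
\operatorname{def}(R(I))\le d+\big(E(I)-E(I')\big)+\big(E(I)-E(I'')\big).
$$

Take $I_{k+1}$ to be whichever of $I'$ and $I''$ has the smaller value of $E$. ∎

For the rest of Section 4.2, set $h=4K^3q$ and $L=2^{h+1}-1$.

**Lemma 5.** *Let $a\ge1$. If all but $d$ nodes follow $G$ in $\langle a,a+L\rangle$, then*

$$
W_G\langle a+L-1,a+L\rangle\le\tfrac12W_G\langle a-1,a\rangle+3K^2d.
$$

*Proof.* Write $w=W_G\langle a-1,a\rangle$ and apply Lemma 4 to $I_0=\langle a,a+L\rangle$. By Lemma 3,

$$
E(I_0)\le qW_G(I_0)\le qK(w+d).
$$

The $h$ differences $E(I_k)-E(I_{k+1})$ sum to at most $E(I_0)$. One of them is therefore at most $(w+d)/(4K^2)$. For this $k$, inequality (5) and Lemma 4 give

$$
W_G(I_k)\le Kd+\frac{w+d}{2K}.
$$

Choose a round $r$ of $I_k$. The same bound holds for $W_G\langle r-1,r\rangle$. Applying Lemma 3 again, now to $\langle r,a+L\rangle$, we obtain

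$$
W_G\langle r-1,a+L\rangle\le K\Big(Kd+\frac{w+d}{2K}+d\Big)\le\frac w2+3K^2d.
$$

The block on the left contains $\langle a+L-1,a+L\rangle$. ∎

#### 4.2.3 Tracking

Let $\operatorname{err}(t)$ be the number of nodes at which $\delta^t$ differs from the current fixed point $x^{G^t}$. Let $d_r$ be the number of nodes disturbed at some time in round $r$. Write $G_r=G^{\tau_r}$ and $w_r=W_{G_r}\langle r-1,r\rangle$, so that $w_1\le|V|$ counts the initial errors.

**Theorem 2.** *For every convergent protocol there are constants $C$ and $\theta<1$ such that, in every execution, for every $r\ge2$ and every time $t$ in round $r$,*

$$
\operatorname{err}(t)\le C\Big(\theta^{\,r-1}w_1+\sum_{k=2}^{r}\theta^{\,r-k}d_k\Big).
$$

*Proof.* For $1\le a\le b$ write $d(a,b)=d_{a+1}+\dots+d_b$. All but $d(a,b)$ nodes follow $G_a$ in $\langle a,b\rangle$ and keep their types and neighbours throughout that block. By Lemma 2, $x^{G^t}$ differs from $x^{G_a}$ at no more than $Kd(a,b)$ nodes for each $t\in\langle a,b\rangle$. Combining this with Lemma 5 and with Lemma 3 respectively gives

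$$
w_{a+L}\le\tfrac12w_a+4K^2d(a,a+L), \tag{6}
$$

$$
\operatorname{err}(t)\le Kw_a+2Kd(a,b)\qquad\text{for }t\in\langle a,b\rangle. \tag{7}
$$

Let $a_j=1+jL$, and choose $m\ge0$ with $a_m<r\le a_{m+1}$. Iterating (6) and then applying (7) to $\langle a_m,r\rangle$ yields

$$
\operatorname{err}(t)\le K2^{-m}w_1+4K^3\sum_{j=0}^{m-1}2^{-(m-1-j)}d(a_j,a_{j+1})+2Kd(a_m,r).
$$

Put $\theta=2^{-1/L}$. Since $r-1\le(m+1)L$, we have $2^{-m}\le2\theta^{r-1}$. If $a_j<k\le r$ then $r-k\le(m+1-j)L$. For $j<m$ this gives $2^{-(m-1-j)}\le4\theta^{r-k}$, and for $j=m$ it gives $1\le2\theta^{r-k}$. The theorem follows with $C=16K^3$. ∎

**Corollary 1.** *Every convergent protocol has the following properties, with constants depending only on the protocol.*

1. *Speed. $T(n)=O(\log n)$. In an epoch with participants $p$, the fixed point is reached and kept after $k^*_{ep}=O(\log(2+|p|))$ pseudocycles.*
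2. *Containment. Suppose that $w_1=0$ and that only $m$ distinct nodes are disturbed after round 1, however often. Then at most $Km$ nodes ever leave their original states. If the disturbances stop, all nodes are correct after a further $O(\log(2+m))$ rounds.*
3. *Perpetual churn. If $d_r\le d$ for all $r$, then $\operatorname{err}(t)=O(d)$ at all times after the first $O(\log(2+w_1))$ rounds.*

*Proof.* For the first claim the sum in Theorem 2 vanishes, and the integer $\operatorname{err}(t)$ is zero once $C\theta^{r-1}w_1<1$. Within an epoch, take $\tau_0$ to be the end of the first pseudocycle. No message from an earlier epoch is read after $\tau_0$, and the non-participants already have state $\bot$, so $w_1\le|p|$.

The bound $Km$ in the second claim is Lemma 3 with $G=G_1$, $a=1$ and $b$ arbitrarily large. If the last disturbance occurs in round $r_0$, then Theorem 2 bounds the error in a later round $r$ by $Cm\theta^{r-r_0}/(1-\theta)$.

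For the third claim, Theorem 2 bounds the error by $C\theta^{r-1}w_1+Cd/(1-\theta)$. ∎

The third property holds even if every epoch is too short to contain a pseudocycle.

### 4.3 Convergent implies a bounded horizon

The same inequality limits what a convergent protocol can compute.

**Theorem 3.** *Let a protocol satisfy (3), and put $H=4K+2$. For every network $G$ and node $i$, we have $x^G_i=x^{G'}_i$, where $G'$ is the subnetwork induced by the nodes within distance $H$ of $i$.*

*Proof.* First let $G^-$ be obtained from $G$ by deleting one link $\{u,v\}$. Let $Z$ consist of $u$, $v$ and the nodes at which $x^G$ and $x^{G^-}$ differ. By Lemma 2, $|Z|\le2K+2$. Join two members of $Z$ when their distance in $G$ is at most two. We claim that this makes $Z$ connected.

Otherwise some component $Z_0$ contains neither $u$ nor $v$. Let $y$ agree with $x^{G^-}$ on $Z_0$ and with $x^G$ elsewhere. Consider a node $j$, and let $N$ consist of $j$ and its neighbours in $G$.

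*Case 1: $N\cap Z_0=\emptyset$.* Then $y$ agrees with $x^G$ on $N$.

*Case 2: $N\cap Z_0\ne\emptyset$.* Then $N\cap Z\subseteq Z_0$, so $y$ agrees with $x^{G^-}$ on $N$. Moreover $j\notin\{u,v\}$, so $j$ has the same neighbours in both networks.

In both cases $j$ is recurrent in $\{y\}$. Thus $y$ is a second fixed point of $G$, which is impossible. Hence $Z$ is connected, and each of its members is within distance $2(2K+1)=H$ of both $u$ and $v$.

Now delete, one at a time, all links that have an end point at distance more than $H$ from $i$. Deletions never decrease distances, so none of them changes the fixed point at $i$. What remains is $G'$ together with some isolated nodes, and its fixed point restricts to the unique fixed point of $G'$. ∎

In particular, if arbitrarily long paths of routers are allowed, no convergent finite-state protocol can tell every router whether it is connected to a destination.

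### 4.4 Memoryless implies bounded or logarithmic time

**Theorem 4.** *For a convergent memoryless protocol, either $T(n)$ is bounded or $T(n)=\Theta(\log n)$. Both cases occur.*

*Proof.* We use the standard sequence of boxes [1, 2]. For a network $G$ let $B_i(0)=Q$, and let $B_i(k+1)$ be the set of values of $f_{\lambda_i}$ on inputs $m_a\in B_{i[a]}(k)$. Unused ports contribute $\{\bot\}$. By induction, $x^G\in B(k)$ for every $k$.

*Case 1: for some $k$, the box $B(k)$ is a single point in every network.* In an undisturbed execution we claim that $\delta^t\in B(l)$ for all $l$ and all $t\ge\tau_{2l}$. This is trivial for $l=0$. If it holds for $l$, then by (R2) every activation after $\tau_{2l+1}$ reads from $B(l)$ and so produces a value in $B(l+1)$. By (R1) every node has such an activation by time $\tau_{2l+2}$. This proves the claim, and so $T(n)\le2k$.

*Case 2: for every $k$, some network has a node $i$ with $|B_i(k)|\ge2$.* The set $B_i(k)$ is unchanged on passing to the subnetwork induced by the nodes within distance $k$ of $i$. We may therefore assume that the network has at most $(\Delta+1)^k$ nodes.

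Choose a history in which every node takes every value in $Q$. In round $l$, let each node $j$ take every value in $B_j(l)$, reading its inputs from round $l-1$, or from the history if $l=1$. This schedule satisfies (R1) and (R2), and node $i$ takes two different values in round $k$. Hence $T\big((\Delta+1)^k\big)\ge k$ for all $k\ge1$. Together with Corollary 1 this gives $T(n)=\Theta(\log n)$.

A constant rule falls under Case 1. Example 1 falls under Case 2, because the root of a complete binary tree of height $k$ has $B_i(k)=\{\bot,1\}$. ∎

### 4.5 Silent implies polynomial time

Finally we allow a network to have several fixed points.

**Theorem 5.** *Every silent protocol has $T(n)=O(n^\gamma)$ for some constant $\gamma$. Conversely, for every $\gamma$ there is a silent protocol with $T(n)\ge n^\gamma$ for infinitely many $n$.*

*Proof.* *Upper bound.* Repeat the proof of Theorem 1 with a single set as the label, calling a label split if it has more than one element. By Lemma 1, silence provides the counterpart of (2), and no other step changes. We obtain a constant $K$ such that, for every box in every network,

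$$
\big|\{i:|R_i|>1\}\big|\le K\operatorname{def}(R).
$$

Consider an undisturbed execution on $n$ nodes. Let $l=\lceil2qK\ln(qn)\rceil$, and apply Lemma 4 with $h=l+1$ and $d=0$ to the first $2^{l+2}-1$ rounds. For each $k\le l$,

$$
E(I_k)\le qK\operatorname{def}(R(I_k))\le2qK\big(E(I_k)-E(I_{k+1})\big).
$$

Hence $E(I_{k+1})\le\big(1-\frac1{2qK}\big)E(I_k)$. Since $E(I_0)<qn$, it follows that $E(I_l)<1$.

The state is therefore constant during the three rounds of $I_l$. In the last of them every node is activated and reads only that state, so the state is a fixed point. By (R2) no value from before $I_l$ is read again, so the state never changes. Thus $T(n)<2^{l+2}=O(n^{2qK})$.

*Lower bound.* Fix an integer $c\ge2$. Use the ports of Example 1 and the states $\mathbb Z_{c+1}\cup\{\bot\}$. A node in state $\bot$ moves to $0$, and a value $\bot$ at a down port is read as $0$. A node in state $s\ne\bot$ moves to $s+1$ if both of the following hold modulo $c+1$, and otherwise stays at $s$:

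- $s+m\not\equiv c$ for the value $m$ at each down port;
- the value $m$ at the up port is $\bot$ or satisfies $s+m\equiv c$.

To see that the protocol is silent, let $Z$ be the set of nodes that change infinitely often in some fair run. A member of $Z$ leaves every residue infinitely often. It could not do so if one of its down ports eventually delivered a constant $m$, as it would stop at $c-m$. Both of its down ports therefore lead to members of $Z$. Each node has only one up port, so $2|Z|\le|Z|$ and $Z$ is empty.

Now run the protocol synchronously from the all-zero state on the complete binary tree of height $k$, which has $n=2^{k+1}-1$ nodes. Let $N_i$ be the number of moves made so far by node $i$. For each down port of $i$, leading to $j$, define $g=N_i-cN_j$, where $N_j=0$ if the port is unused. Then $g\equiv N_i+N_j\pmod{c+1}$.

The bounds $0\le g\le c$ are invariant. Indeed, $i$ can move only when $g<c$, which increases $g$ by one, and $j$ can move only when $g=c$, which resets $g$ to zero.

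When the run has stopped, the root must have a down port with $g=c$. The child at that port satisfies its up-port condition, so it too has a down port with $g=c$. This continues to a leaf, which has therefore made $c$ moves. Along this path $N_i=cN_j+c$, so the root has made at least $c^{k+1}$ moves. It moves at most once per step, and each synchronous step is a round. Hence $T(n)\ge c^{k+1}\ge n^{\log_2c}$, and it suffices to take $c\ge2^\gamma$. ∎

## 5. Conclusion

For deterministic finite-state protocols of bounded degree, convergence on every network from every history is equivalent to a linear inequality between the number of split nodes and the number of defects. That inequality yields logarithmic convergence time, fault containment and a guarantee under perpetual change. With unlimited supplies it has a finite certificate, so one linear program establishes all of these properties for networks of every size.

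The hypothesis that the protocol converges on every network cannot be dropped. A rule that copies the state of a predecessor converges on all directed paths but needs linear time, and our theorems exclude it because it fails on rings. Finiteness of the state set cannot be dropped either, since shortest-path path-vector routing converges on all networks and also needs linear time on a path.

Several questions remain. Our constants are very large, and we do not know their true dependence on $q$ and $\Delta$. We do not know whether the gap in Theorem 4 persists for nodes with reliable memory, or whether rates strictly between constant and logarithmic then appear. It would also be useful to extend Theorem 2 to nodes of unbounded degree that combine their inputs in a finite commutative monoid, where a disturbance would have to be weighted by the degree of the node. Unlike those of [3], the proofs given here have not been machine-checked.
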